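# When Equal Cells Hurt: The Gap Between Zador's Two Quantization Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

High-resolution quantization in $\mathbb R^k$ under $r$th-power error is governed by two constants of Zador, one for fixed-rate codes and one for entropy-coded ones. Gersho's tessellation conjecture, applied to both kinds of code, predicts that they are equal. We show that they differ in every dimension $k\ge2$ once $r\ge Ck$, for an absolute constant $C$. In high dimension we locate the transition exactly: the optimal rates agree up to $o(1)$ nats per block for $1\le r\le k$, and stay apart for $r\ge(1+\epsilon)k$. We also obtain the limiting entropy-coded constant in closed form. It is attained by codeword lengths that follow a shifted Gamma law of shape $1-k/r$ when $r>k$. Our construction adapts a rule from multi-expert learning to defer, which gives all the credit for a sample to the most confident of the correct candidates.

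## 1 Introduction

A vector quantizer divides space into cells and represents each cell by a codeword. Its rate is either the logarithm of the number of cells or the entropy of the cell index. Zador [1] found the high-resolution distortion under both definitions, up to two constants $b_{r,k}$ and $c_{r,k}$ that do not depend on the source. See [2, 3] for rigorous treatments.

Clearly $c_{r,k}\le b_{r,k}$, and equality holds for $k=1$ [4]. Gersho [5], working with a general exponent $r$, conjectured that optimal cells for a uniform source are asymptotically congruent. His resulting fixed-rate and entropy-coded formulas share one coefficient. Whether the constants really coincide is a long-standing question, most often discussed for $r=2$ [6, 7].

The question concerns a constant number of nats per block. Recent refinements of lossy coding theory [8, 9] identify logarithmic terms, which are too coarse to decide it. The closest earlier work is by Ling and Li [10]. Their rejection-sampled quantizers beat the best *known* lattices in a range of dimensions. Together with the covering bound of [11], their construction separates the constants when $k$ is large and $r\to\infty$. It does not treat every dimension, locate the transition, or determine either constant.

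Our starting point is the PiCCE loss of Liu, Cao, Feng, An and Ong [12]. When several experts are correct on a sample, PiCCE credits only the one with the highest score. We read codewords as experts and call a codeword correct if it is close enough to the input. The cross-entropy PiCCE loss then becomes a code length, and overlap between codewords becomes a way to save rate. Our contributions are as follows.

- In Section 3, we establish the benchmark: in high dimension, fixed-rate codes cannot improve on random codes.
- In Section 4, we apply the PiCCE rule to quantization. We separate the constants in every dimension $k\ge2$ and find the best scores for a random codebook.
- In Section 5, we prove that these codes are asymptotically optimal among all entropy-coded quantizers. This gives the threshold $r=k$.
- In Section 6, we evaluate the formulas and give an explicit planar example.

For squared error we prove equality only up to $o(1)$ nats per block. Exact equality for $r=2$ in a fixed dimension remains open, and we do not address the fixed-rate form of Gersho's conjecture.

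## 2 Preliminaries

We first define the constants and recall the known bounds, and then describe the selection rule. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $1\le r\le\infty$.

### 2.1 Problem Formulation and Existing Bounds

**Quantizers:** Let $X$ be uniform on $[0,1]^k$. A quantizer $q$ is a partition of the cube into $N<\infty$ measurable cells, with volumes $m_i>0$ and codewords $y_i\in\mathbb R^k$. Its entropy is $H=-\sum_i m_i\log m_i$. For finite $r$, Zador's constants are

$$b_{r,k}=\inf_q N^{r/k}\,\mathbb E|X-q(X)|^r,\qquad c_{r,k}=\inf_q e^{rH/k}\,\mathbb E|X-q(X)|^r .$$

Repeating $q$ in $n^k$ subcubes changes neither product. These infima are therefore also the high-resolution limits.

**Rate Normalization:** Let $\omega_k$ be the volume of the unit ball. Put $a=r/k$ and $T=\omega_k|X-q(X)|^k$, and write $\|T\|_a=(\mathbb ET^a)^{1/a}$, with the essential supremum at $a=\infty$. Define

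$$F_k(a)=\inf_q\{\log N+\log\|T\|_a\},\qquad V_k(a)=\inf_q\{H+\log\|T\|_a\}.$$

Both are nondecreasing in $a$. For finite $r$ we have $b_{r,k}=\omega_k^{-a}e^{aF_k(a)}$ and $c_{r,k}=\omega_k^{-a}e^{aV_k(a)}$. Thus $F_k-V_k$ is the number of nats per block saved by entropy coding. A quantizer on $[0,n]^k$ is evaluated after rescaling, which subtracts $k\log n$.

**Existing Bounds:** Zador's sphere bound and random-coding bound [1, 2] state that

$$-\frac{\log(1+a)}a\ \le\ V_k(a)\ \le\ F_k(a)\ \le\ F(a):=\frac{\log\Gamma(1+a)}a .\tag{1}$$

Conway and Sloane [13] proposed a stronger lower bound for $r=2$, without a proof. The dimension-free guarantee of [10] is one nat above the left side of (1).

### 2.2 Selecting Among Correct Candidates

Suppose experts have scores $u_j$. With cross-entropy, the expert term of PiCCE is $-\log\max_{j\text{ correct}}u_j$. Liu et al. [12] write its risk through the probabilities that an expert is the first correct one in score order, and show that these sum to the probability of a union. Their consistency proof also shows that splitting a tie can strictly lower the risk.

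Montreuil et al. [14] criticize this winner-take-all behavior in deferral. In quantization it is useful, because equal cells correspond to tied scores.

Closely related rules have a history in coding. They underlie epsilon entropy [15], minimum-entropy set cover [16], and the Lagrangian encoder of [17]. What we take from [12] is the analysis: break the ties, and express the cost through unions of correct sets.

## 3 More Dimensions, No Better Than Random: The Fixed-Rate Benchmark

The sphere bound estimates a union of balls by the sum of their volumes. We need to control the union itself, and we begin with half-spaces. Let $\gamma$ be standard Gaussian measure.

**Lemma 1 (Far Half-spaces).** *For every $\epsilon>0$ there is $s_0$ with the following property. In any dimension, finitely many half-spaces $H_i=\{g:\langle g,u_i\rangle\ge s_i\}$ with $|u_i|=1$ and $s_i\ge s_0$ satisfy*

$$1-\gamma\Big(\bigcup_iH_i\Big)\ \ge\ \exp\Big(-\sum_i\gamma(H_i)\Big)-\epsilon .$$

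This is an asymptotic relative of Šidák's inequality [18] and of the weak simplex problem. Using a barycenter in place of symmetry follows Szarek and Werner [19]. A high-dimensional ball looks like a far half-space to a suitably small Gaussian, which gives the next lemma.

**Lemma 2 (Unions of Balls).** *There is a sequence $\delta_k\to0$ with the following property. Finitely many closed balls in $\mathbb R^k$, with radii in some interval $[R/4,R]$ and total volume $\Lambda$, leave uncovered a part of $[0,1]^k$ of volume at least $e^{-\Lambda}-\delta_k$.*

**Theorem 3 (Fixed-Rate Benchmark).** *For every finite $A$, $\ \sup_{1/k\le a\le A}|F_k(a)-F(a)|\to0$ as $k\to\infty$.*

## 4 Picking the Confident and Correct Codeword

### 4.1 Breaking Ties in Every Dimension

For finite $a$, let

$$\psi_a(t)=\frac{t^a-1}a,\qquad e_a(z)=(1+az)_+^{1/a}.$$

Let $\psi_\infty(t)$ be $0$ for $t\le1$ and $+\infty$ otherwise, and let $e_\infty(z)=\mathbf 1[z\ge0]$. For every $a$ and every $t>0$,

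$$\psi_a(t)\le z\iff t\le e_a(z),\qquad\text{and}\qquad \mathbf 1[z\ge0]\le e_a(z)\le e^z.\tag{2}$$

**Definition 4 (Selection Rule).** *Give each codeword $y_i$ a price $p_i$, that is, a confidence $e^{-p_i}$. Assign $x$ to a codeword minimizing the cost $p_i+\psi_a(\omega_k|x-y_i|^k)$.*

At $a=\infty$ this is exactly PiCCE: among the codewords within a fixed distance, choose the most confident. At finite $a$ it is the encoder of [17]. Some choice of confidences always turns overlap into a saving.

**Lemma 5 (Gain from Ranking).** *Suppose $N$ balls cover the cube, and $M$ of them contain $X$. For some ranking of the balls, assigning each point to its highest-ranked ball gives*

$$H\le\log N-\tfrac18\Pr(M\ge2)^2 .$$

Equal balls cannot tile space when $k\ge2$, so overlap is always available.

**Theorem 6 (Separation in Every Dimension).** *For every $k\ge2$, we have $V_k(a)<F_k(a)$ for all sufficiently large $a$, including $a=\infty$.*

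### 4.2 The Best Prices for a Random Codebook

Let $\mu$ be a probability law on prices. Draw priced codewords from a Poisson process of intensity $e^p\,dy\,\mu(dp)$, so that the expected total confidence per unit volume is one. This extends Zador's random codes; Poisson codebooks also appear in [20]. The expected number of codewords of cost at most $s$ is

$$\Lambda_\mu(s)=\int e^p\,e_a(s-p)\,\mu(dp)\ \le\ e^s .$$

The selected cost is at most $s$ precisely on a union of balls, an event of probability $1-e^{-\Lambda_\mu(s)}$. Its mean is therefore

$$J_a(\mu)=\int_{-\infty}^{\infty}\big(e^{-\Lambda_\mu(s)}-\mathbf 1[s<0]\big)\,ds .$$

**Lemma 7 (Risk of the Rule).** *For all $k$, $a$ and $\mu$, we have $V_k(a)\le J_a(\mu)$.*

This functional is convex in $\mu$, and it can be minimized exactly.

**Lemma 8 (Optimal Prices).** *We have $\min_\mu J_a(\mu)=V(a)$, where*

$$V(a)=\begin{cases}\dfrac1a\log\Gamma(1+a),&0<a\le1,\\[2mm] 1-\dfrac{1+\log a}{a}-\log\Gamma\Big(1+\dfrac1a\Big),&1<a<\infty,\\[2mm] 1,&a=\infty .\end{cases}\tag{3}$$

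*Furthermore, $V(a)\le1$, and:*

*(A) For $a\le1$, a single price is optimal.*

*(B) For $a>1$, a shifted Gamma law of shape $1-1/a$ is optimal, and $V(a)<F(a)$.*

## 5 Optimality Guarantee

Lemma 2 allows balls of different sizes, so it also applies to quantizers with unequal cells. This yields our main result.

**Theorem 9 (The Entropy-Coded Constant).** *In every dimension, $V_k(a)\le V(a)$. Moreover,*

$$\sup_{1/k\le a\le\infty}\big(V(a)-V_k(a)\big)\longrightarrow0\qquad(k\to\infty).$$

Comparing this with Theorem 3 shows where the constants separate.

**Corollary 10 (Sharp Threshold).**

*(A) We have $F_k(r/k)-V_k(r/k)\to0$, uniformly over $1\le r\le k$.*

*(B) For each $\epsilon>0$ there are $\eta>0$ and $k_0$ such that $F_k(r/k)-V_k(r/k)\ge\eta$ whenever $k\ge k_0$ and $r\ge(1+\epsilon)k$.*

*(C) There is an absolute constant $C$ such that $c_{r,k}<b_{r,k}$ for all $k\ge2$ and $Ck\le r<\infty$.*

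A tessellation by congruent bounded cells, restricted to a large cube, has $H=\log N+o(1)$. Under (B) or (C), therefore, no lattice or tessellating quantizer is optimal for entropy coding.

At the other end of the range, taking $a=2/k$ gives the following for squared error.

**Corollary 11 (Squared Error).** *Let $\gamma_E$ be Euler's constant. Both $c_{2,k}/k$ and $b_{2,k}/k$ equal*

$$\frac1{2\pi e}\exp\Big(\frac{\log(\pi k)-2\gamma_E+o(1)}k\Big).$$

## 6 Examples

**High Dimensions:** The table lists values in nats. The last two rows are the exact limits.

| $a=r/k$ | $\to0$ | $1$ | $2$ | $4$ | $\infty$ |
|---|---|---|---|---|---|
| Sphere lower bound [1] | −1 | −0.693 | −0.549 | −0.402 | 0 |
| Rejection-sampling upper bound [10] | 0 | 0.307 | 0.451 | 0.598 | 1 |
| Fixed rate, $F(a)$ | −0.577 | 0 | 0.347 | 0.795 | ∞ |
| Entropy coded, $V(a)$ | −0.577 | 0 | **0.274** | **0.502** | **1** |

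In particular, the one-nat overhead of [10] is asymptotically optimal for maximum error.

**The Plane:** By Fejes Tóth's moment theorem [21], the regular hexagonal tiling attains $b_{r,2}$ for every $r$. A hexagon of area one has a circumscribed disc of area $\vartheta=2\pi/\sqrt{27}$. Integrating along rays to an edge, and using $3+u^2\ge2+2u$, gives

$$e^{aF_2(a)}=\frac{\vartheta^a}{1+a}\int_0^1\Big(\frac{3+u^2}4\Big)^a du\ \ge\ \frac{\vartheta^a(2-2^{-a})}{(1+a)^2}.$$

Now color the hexagons properly with three colors and rank the colors. Assign each point to the highest-ranked circumscribed disc containing it. The cells have areas $1+\delta$, $1$ and $1-\delta$, where $\delta=\vartheta-1$. The entropy falls by

$$\tfrac13\big[(1+\delta)\log(1+\delta)+(1-\delta)\log(1-\delta)\big]\ge\delta^2/3>0.0145 .$$

Integrating over whole discs shows that the new quantizer has $\mathbb ET^a\le\vartheta^{1+a}/(1+a)$. Hence, for $a\ge400$,

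$$F_2(a)-V_2(a)>0.0145-a^{-1}\log\big(0.61(1+a)\big)>0 .$$

So $c_{r,2}<b_{r,2}$ for all $r\ge800$. We have not optimized this number.

## 7 Conclusion

Crediting only the most confident correct codeword turns the overlap of a covering into saved entropy. For large exponents, this separates Zador's constants in every dimension above one. In high dimension it gives asymptotically optimal codes, and unequal cells save a nonvanishing rate exactly when the limit of $r/k$ exceeds one. The remaining problem is to find, in a fixed dimension, the exponents at which equality holds, and in particular whether $r=2$ is one of them.

## Appendix A. Proofs for Section 3

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. We use Prékopa's theorem [22]: marginals of log-concave functions are log-concave.

### A.1 Proof of Lemma 1

After deleting half-spaces contained in others, we may assume that the $u_i$ are distinct. Put $\pi_i=\gamma(H_i)$ and $\Lambda=\sum_i\pi_i$. For $\tau\in(0,1]$, define $s_i(\tau)\ge s_0$ by $1-\Phi(s_i(\tau))=\tau\pi_i$. Let

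$$K_\tau=\{g:\langle g,u_i\rangle\le s_i(\tau)\text{ for all }i\},\qquad P(\tau)=\gamma(K_\tau).$$

Then $P(0+)=1$. The bounding hyperplanes are distinct, so $P$ is continuously differentiable. Fix $\eta\in(0,1)$ and a value of $\tau$ with $P(\tau)\ge\eta$, and abbreviate $s_i=s_i(\tau)$.

**Step 1: Two identities.** Let $h_i$ be the Gaussian surface measure of the $i$th facet, divided by $P(\tau)$. Put $g_i=h_i/\varphi(s_i)$, so that $g_i\le1/\eta$. Differentiation gives

$$-P'/P=\sum_i\pi_ig_i .\tag{4}$$

By the divergence theorem, the Gaussian barycenter of $K_\tau$ is $b=-\sum_ih_iu_i$. Therefore

$$\sum_ih_i\langle b,u_i\rangle=-|b|^2\le0 .\tag{5}$$

**Step 2: One facet.** Fix $i$ with $h_i>0$ and drop the index. For a standard Gaussian vector $G$, let $f$ be the density of $\langle G,u\rangle$ given $G\in K_\tau$, computed from the sections of $K_\tau$. It vanishes above $s$, satisfies $f(s)=h$, and $f/\varphi$ is log-concave.

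The function $\varphi/\Phi$ decreases from $\infty$ to $0$, so there is $c$ with $\varphi(s-c)/\Phi(s-c)=h$. The probability density $\tilde f(t)=\varphi(t-c)/\Phi(s-c)$ on $(-\infty,s]$ has mean $c-h$.

The function $\log(f/\tilde f)$ is concave and vanishes at $s$. Hence $\{t\le s:f\ge\tilde f\}$ is an interval ending at $s$. It follows that the mean of $f$ is at least that of $\tilde f$, that is, $\langle b,u\rangle\ge c-h$.

For large $s_0$ we have $h\le\varphi(s)/\eta<1/2$, which forces $s-c>0$. For $z\ge0$,

$$-\log\Phi(z)\le\frac{1-\Phi(z)}{\Phi(z)}\le\frac{2\varphi(z)}{\Phi(z)}.$$

Consequently,

$$\log g=cs-\tfrac12c^2-\log\Phi(s-c)\le s\langle b,u\rangle+(s+2)h\le s\langle b,u\rangle+\zeta,$$

where $\zeta=\sup_{s\ge s_0}(s+2)\varphi(s)/\eta$.

**Step 3: Summing.** Put $w_i=\varphi(s_i)/s_i$. By (5), Step 2, and the inequality $x\log(x/y)\ge x-y$,

$$0\ge\sum_iw_ig_i(\log g_i-\zeta)\ge\sum_iw_i(g_i-e^\zeta).$$

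Mills' inequalities give $\tau\pi_i\le w_i\le(1+s_0^{-2})\tau\pi_i$. So (4) yields $-P'/P\le\beta\Lambda$ whenever $P\ge\eta$, where $\beta=e^\zeta(1+s_0^{-2})$.

If $e^{-\beta\Lambda}>\eta$, then $P$ never reaches $\eta$, and $P(1)\ge e^{-\beta\Lambda}$. In every case, therefore,

$$P(1)\ge e^{-\beta\Lambda}-\eta\ge e^{-\Lambda}-(\beta-1)-\eta .$$

Take $\eta\le\epsilon/2$, and then take $s_0$ large. ∎

### A.2 Proof of Lemma 2

It suffices to prove the bound with an $o(1)$ error that is uniform over $\Lambda\le\Lambda_0$, for each fixed $\Lambda_0$. For larger $\Lambda$ the error is at most $e^{-\Lambda_0}$.

Add all integer translates of the balls $B(y_i,R_i)$. This can only shrink the uncovered set. Let $G$ be a standard Gaussian vector independent of $X$, and put

$$\sigma=Rk^{-7/8},\qquad \ell=k^{5/8},\qquad Z=X+\sigma G .$$

Since $Z$ is uniform modulo $\mathbb Z^k$, it is enough to bound from below the probability that $Z$ is uncovered. Call a ball $B(y,R_i)$ *relevant* if $R_i\le|y-X|\le2R$. Given $X$, there are finitely many relevant balls.

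**Step 1: Other balls are negligible.** Sum over the translates of ball $i$. The expected number that contain $Z$ but are not relevant is

$$\omega_kR_i^k\,\Pr\big(|W+\sigma G|\notin[R_i,2R]\big),$$

where $W$ is uniform in $B(0,R_i)$ and independent of $G$. Write

$$|W+\sigma G|^2-R_i^2=(|W|^2-R_i^2)+2\sigma\langle W,G\rangle+\sigma^2|G|^2 .$$

The first two terms have mean absolute value at most $2R^2/k$ and $2R^2k^{-7/8}$. The third, divided by $R^2k^{-3/4}$, tends to one in probability. So the displayed probability is $o(1)$, uniformly in $i$. Hence $Z$ lies in an irrelevant ball with probability $o(1)$.

**Step 2: Relevant balls give far half-spaces.** With probability $1-o(1)$ we have $|G|^2\ge k-\ell$. On this event, $Z\in B(y,R_i)$ implies

$$2\sigma\langle G,y-X\rangle\ \ge\ |y-X|^2-R_i^2+\sigma^2(k-\ell).\tag{6}$$

For a relevant ball, (6) defines a half-space in $G$ with threshold at least $\sigma(k-\ell)/(4R)$, which tends to infinity. Let $\Lambda(X)$ be the sum of the Gaussian measures of these half-spaces. By Lemma 1 and Jensen's inequality,

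$$\Pr(Z\text{ is uncovered})\ge\exp(-\mathbb E\Lambda(X))-o(1).$$

**Step 3: Their total measure.** Condition (6) is equivalent to $|Z-y|^2\le R_i^2+\sigma^2(|G|^2-k+\ell)$. Put $\theta_i=k\sigma^2/(2R_i^2)\le8k^{-3/4}$. Sum over translates and use $(1+z)_+^{k/2}\le e^{kz/2}$. For large $k$,

$$\mathbb E\Lambda(X)\le\sum_i\omega_kR_i^k\,\mathbb E e^{\theta_i(|G|^2-k+\ell)}\le\sum_i\omega_kR_i^k\,e^{\theta_i\ell+2k\theta_i^2}=(1+o(1))\Lambda .\qquad∎$$

### A.3 Proof of Theorem 3

The upper bound is (1). For the lower bound, note that $\{NT\le t\}$ is covered by $N$ equal balls of total volume $t$. By Lemma 2 and the union bound, $NT$ stochastically dominates the variable $\xi_k$ defined by

$$\Pr(\xi_k>t)=\max\{e^{-t}-\delta_k,\ 1-t,\ 0\}.$$

This variable lies stochastically between a uniform variable on $[0,1]$ and a unit exponential, and it converges in law to the latter. By dominated convergence, $\log\|\xi_k\|_a\to F(a)$ for each $a\in[0,A]$. At $a=0$ this is read as $\mathbb E\log\xi_k\to-\gamma_E$. These functions of $a$ are monotone and their limit is continuous, so the convergence is uniform. ∎

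## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 5

Give the balls $B_i$ independent uniform scores $U_i\in[0,1]$. The volume $m_i$ assigned to ball $i$ is the probability that it is the first correct ball in score order. Thus

$$\mathbb E[m_i\mid U_i=u]=\mathbb E\big[\mathbf 1[X\in B_i]\,u^{M-1}\big].$$

The sum over $i$ is $h(u)=\mathbb E[Mu^{M-1}]$, which is a probability density on $[0,1]$. Convexity of $z\log z$ gives

$$\log N-\mathbb EH=\frac1N\sum_i\mathbb E\big[Nm_i\log(Nm_i)\big]\ge\int_0^1h\log h .$$

Also $\int_0^{1/2}h=\mathbb E2^{-M}\le\frac12-\frac14\Pr(M\ge2)$. Pinsker's inequality now gives $\int h\log h\ge\Pr(M\ge2)^2/8$. Some ranking is at least as good as the average. ∎

### B.2 Proof of Theorem 6

**Step 1: A gap at $a=\infty$.** Take a quantizer with $N$ cells and maximum error $R$. The closed balls of radius $R$ about its codewords, together with their integer translates, form a locally finite indexed covering of $\mathbb R^k$.

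Fix $x$, and choose a center $y_1$ within distance $R$ of it. Consider a circle of radius $1.03R$ about $y_1$. It misses the first ball and is not contained in any single ball. Since it is connected, some point $z$ on it lies in two other balls.

We now have three centers within $1.03R$ of $z$. Two of them are at distance at most $1.03\sqrt3R<1.8R$. The ball of radius $R/10$ about their midpoint is covered twice and lies in $B(x,3.2R)$. Averaging over $x$ shows that the multiply covered set has density at least $32^{-k}$.

Apply Lemma 5 to $[0,n]^k$, which meets at most $(1+o(1))n^kN$ balls. Let $n\to\infty$ and take the infimum over quantizers. This gives

$$V_k(\infty)\le F_k(\infty)-32^{-2k}/8 .$$

**Step 2: Finite $a$.** Since $V_k(a)\le V_k(\infty)$, it remains to show that $F_k(a)\to F_k(\infty)$. This is a standard covering argument (compare [2]), which we include for completeness.

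Given a quantizer, put $R^r=\mathbb E|X-q(X)|^r$ and $\theta=N\omega_kR^k=\|NT\|_a$. By repeating it in subcubes, we may assume $R\le1/2$. Fix $\eta\in(0,1)$. Among the points of the cube farther than $(1+2\eta)R$ from the codebook, choose a maximal set with pairwise distances exceeding $2\eta R$.

The balls of radius $\eta R$ about these points are disjoint, and each has at least a $2^{-k}$ fraction of its volume in the cube. They lie farther than $(1+\eta)R$ from the codebook. By Markov's inequality, that part of the cube has volume at most $(1+\eta)^{-r}$. So at most $N(2/\eta)^k(1+\eta)^{-r}/\theta$ points were chosen.

Adding them to the codebook gives covering radius at most $(1+2\eta)R$. Therefore

$$e^{F_k(\infty)}\le(1+2\eta)^k\Big(e^{F_k(a)}+(2/\eta)^k(1+\eta)^{-r}\Big).$$

Let $r\to\infty$, and then let $\eta\to0$. ∎

### B.3 Proof of Lemma 7

Fix $0<L\le L'$, and define $d$ by $\omega_kd^k=e^{2L'}$. Draw a Poisson process of intensity $e^p\,dy\,\mu(dp)$ on $[-d,n+d]^k\times[-L',L']$.

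Add a backup grid of $C_kn^k$ codewords, each of price $L$. Choose it so that every $x\in[0,n]^k$ has a grid point $y$ with $\omega_k|x-y|^k\le1$.

Apply Definition 4 on $[0,n]^k$, and let $S(x)\le L$ be the selected cost. For $s<L$, the number of Poisson codewords of cost at most $s$ has mean

$$\int_{[-L',L']}e^pe_a(s-p)\,\mu(dp)\ \ge\ \Lambda_\mu(s)-e^s\mu(|p|>L').$$

Here (2) ensures that the balls involved lie inside the enlarged cube. Integrating the tail probabilities gives

$$\mathbb ES(x)\le J_a(\mu)+e^L\mu(|p|>L').$$

For each realization of the codebook, Gibbs' inequality bounds $H$ by the mean selected price plus $\log\sum_ie^{-p_i}$. Also $\log\|T\|_a\le\mathbb E\psi_a(T)$, including at $a=\infty$. Add these two bounds, rescale, and average over the codebook. Jensen's inequality gives

$$V_k(a)\le J_a(\mu)+e^L\mu(|p|>L')+\log\big((1+2d/n)^k+C_ke^{-L}\big).$$

Let $n\to\infty$, then $L'\to\infty$, and finally $L\to\infty$. ∎

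### B.4 Proof of Lemma 8

For a candidate $\mu_*$ with $\Lambda_*=\Lambda_{\mu_*}$, convexity of the exponential gives

$$J_a(\mu)-J_a(\mu_*)\ge\int e^{-\Lambda_*}(\Lambda_*-\Lambda_\mu)\,ds .\tag{7}$$

The inequality is strict unless $\Lambda_\mu=\Lambda_*$ almost everywhere.

For finite $a$ and a single price $p$, the selected cost is $p+\psi_a(e^{-p}\xi)$, where $\xi$ is a unit exponential. Its mean is $p+(e^{-ap}\Gamma(1+a)-1)/a$. At $p_0=F(a)$, this equals $F(a)$.

**(A).** Let $a\le1$, and let $\mu_*$ be the point mass at $p_0$. Define

$$\phi(p)=\int e^p\,e_a(s-p)\,e^{-\Lambda_*(s)}\,ds .$$

The function $e_a$ is log-concave, and $\Lambda_*$ is convex because $1/a\ge1$. By Prékopa's theorem, $\phi$ is log-concave. Substituting $t=\Lambda_*(s)$ gives

$$\phi(p_0)=e^{-ap_0}\Gamma(1+a)=1,\qquad \phi'(p_0)=\phi(p_0)-\int\Lambda_*'e^{-\Lambda_*}ds=0 .$$

Hence $\phi\le1$ everywhere. The right side of (7) equals $1-\int\phi\,d\mu$, which is nonnegative.

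**(B).** Let $a>1$, with the conventions $1/a=0$ and $a^{1/a}=1$ at infinity. By Tonelli's theorem, every $\mu$ satisfies

$$\int\Lambda_\mu(s)e^{-s}ds=\int e_a(z)e^{-z}dz=(ea)^{1/a}\,\Gamma(1+1/a)=:e^{-s_1}.\tag{8}$$

Let $\mu_*$ be the law of $s_1+1/a+U$, where $U$ has density $u^{-1/a}e^{-u}/\Gamma(1-1/a)$ on $(0,\infty)$. Then $\Lambda_*(s)=0$ for $s\le s_1$. For $s>s_1$, the beta integral gives

$$\Lambda_*(s)=\frac{e^{s_1}(ea)^{1/a}}{\Gamma(1-1/a)}\int_0^{s-s_1}u^{-1/a}(s-s_1-u)^{1/a}\,du=s-s_1 .$$

Thus $J_a(\mu_*)=s_1+1$, which is the value in (3).

We have $\int\Lambda_*e^{-\Lambda_*}ds=1$ and $e^{-\Lambda_*(s)}\le e^{s_1-s}$. By (8), the right side of (7) is nonnegative, so $\mu_*$ is optimal.

For a point mass, $\Lambda_\mu$ grows like $s^{1/a}$ and so differs from $\Lambda_*$. Strictness in (7) gives $V(a)<F(a)$ for finite $a>1$, and $F(\infty)=\infty$.

Finally, $e_a\ge e_\infty$ implies $V(a)\le V(\infty)=1$ for every $a$. ∎

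## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 9

The upper bound follows from Lemmas 7 and 8.

For the lower bound, take any quantizer and put $v=\|T\|_a$. Give cell $i$ the price $p_i=\log(v/m_i)$. Let $p$ be the price of the cell containing $X$, let $\mu$ be its law, and put $S=p+\psi_a(T/v)$. Since $\mathbb E\psi_a(T/v)=0$,

$$H+\log\|T\|_a=\mathbb Ep=\mathbb ES .$$

We may assume $\mathbb Ep\le1$, because $V(a)\le1$.

**Step 1: Extreme prices are rare.** Put $\alpha=\min(a,1)\ge1/k$. Within cell $i$, the variable $T$ stochastically dominates a uniform variable on $[0,m_i]$. Therefore

$$1\ge\mathbb E(T/v)^\alpha\ge\frac{\mathbb Ee^{-\alpha p}}{1+\alpha}.$$

The nonnegative convex function $\chi(z)=e^{-z}-1+z$ thus satisfies $\mathbb E\chi(\alpha p)\le2\alpha$. Since $\chi(z)\ge|z|/5$ for $|z|\ge1/2$, we obtain

$$\Pr(|p|\ge k/2)\le20/k .$$

**Step 2: Sublevel sets lie in unions of balls.** Fix $L\ge3$ and $|s|\le L$. By (2), the event $\{S\le s\}$ is covered, up to a null set, by the balls about $y_i$ of volume $v\,e_a(s-p_i)$. Since $v=m_ie^{p_i}$, their total volume is $\Lambda_\mu(s)$.

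Discard the cells with $|p_i|\ge k/2$. Once $k$ is large in terms of $L$, every remaining ball has volume at most $ve^{L+k/2}\le2^kv$. Those of volume below $2^{-k}v$ have total volume at most $2^{-k}e^{k/2}$, and we discard them too.

The radii that remain are within a factor of four of one another. Lemma 2 gives

$$\Pr(S>s)\ge e^{-\Lambda_\mu(s)}-\delta_k',\qquad \delta'_k=\delta_k+20/k+(\sqrt e/2)^k .$$

For $s<-L$, we use $\Pr(S\le s)\le\Lambda_\mu(s)\le e^s$. Integrating,

$$\mathbb ES\ge J^L-2L\delta_k'-e^{-L},\qquad J^L:=\int_{-\infty}^L\big(e^{-\Lambda_\mu(s)}-\mathbf 1[s<0]\big)ds .\tag{9}$$

**Step 3: Removing the truncation.** Let $\mu_0$ have density $\frac12e^{-p/2}$ on $p\ge0$. By (2), $\Lambda_{\mu_0}(s)\ge e^{s/2}-1$ for $s\ge0$.

Put $\eta=e^{-L/4}<1/2$ and $\mu'=(1-\eta)\mu+\eta\mu_0$. We have

$$e^{-(1-\eta)\Lambda_\mu}-e^{-\Lambda_\mu}\le\eta\Lambda_\mu e^{-\Lambda_\mu/2}\le\eta\min(e^s,1).$$

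Lemma 8 therefore gives

$$V(a)\le J_a(\mu')\le J^L+\eta(1+L)+\int_L^\infty\exp\big(-\eta(e^{s/2}-1)\big)ds .$$

The last two terms depend only on $L$ and vanish as $L\to\infty$. Combine this with (9), let $k\to\infty$, and then let $L\to\infty$. No error term depends on $a$ or on the quantizer, so the convergence is uniform. ∎

### C.2 Proof of Corollary 10

**(A).** For $a\le1$ we have $V_k\le F_k\le F=V$. Apply Theorem 9.

**(B).** We may assume $\epsilon\le1$. On $[1+\epsilon,6]$, the function $F-V$ is continuous and positive, so Theorems 3 and 9 give the claim there. For $a\ge6$,

$$F_k(a)\ge F_k(6)\to\tfrac16\log720>1.09,\qquad\text{while}\qquad V_k(a)\le1 .$$

**(C).** Apply (B) with $\epsilon=1$, and apply Theorem 6 to the finitely many dimensions $2\le k<k_0$. ∎

### C.3 Proof of Corollary 11

By Theorems 3 and 9, both $F_k(2/k)$ and $V_k(2/k)$ tend to $F(0+)=-\gamma_E$. Stirling's formula gives

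$$\omega_k^{-2/k}=\frac k{2\pi e}\exp\Big(\frac{\log(\pi k)+o(1)}k\Big).$$

Substituting into $b_{2,k}=\omega_k^{-2/k}e^{2F_k(2/k)/k}$ and $c_{2,k}=\omega_k^{-2/k}e^{2V_k(2/k)/k}$ proves the claim. ∎
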